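# Generic Size of the Feasible Set for Semi-Infinite Vector Optimization Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Most semi-infinite vector optimization problems are essential in the sense of Baire category. We ask whether an essential problem can have more than one feasible point. We consider consistent systems under uniform perturbations, on a compact convex set of dimension at least two, with no continuity of the constraint function in the index. The index set is infinite, and uncountable if the dimension is infinite. For $K$-convex constraints, the answer is yes exactly when the constraint cone $K$ has an interior point. For naturally quasi $K$-convex constraints, it is yes exactly when $K$ is not a proper linear subspace. The difference comes from a rigidity phenomenon: for cones such as $\mathbb R^3_+$ and $L^p_+$, there is a continuous naturally quasiconvex mapping such that all nearby naturally quasiconvex mappings are exactly constant on a fixed open set.

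**Key words:** *generic stability, semi-infinite vector optimization, natural quasiconvexity, feasible set mapping, cone with empty interior*

**Mathematics Subject Classification:** *90C29; 90C34; 49K40; 26B25*

## 1 Introduction

Stability in semi-infinite optimization is usually derived from a Slater condition. For linear inequality systems, the strong Slater condition characterizes lower semicontinuity of the feasible set mapping; see [3, 8]. Daniilidis et al. [4] studied lower semicontinuity relative to the consistent systems. In that setting there is also a trivial source of stability, namely a feasible set with only one point. Dür et al. [5] proved that the Slater condition is generic in finite-dimensional linear conic programming.

Baire category gives stability without assuming a constraint qualification. Fan et al. [6] showed that stable problems are dense among finite-dimensional convex semi-infinite vector problems. Long et al. [10] stated a generic stability theorem for constraints with values in a Banach space ordered by an arbitrary closed convex cone $K$. They also replaced $K$-convexity by the natural quasiconvexity of Tanaka [12].

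This setting includes the positive cones of $L^p[0,1]$ and $\ell^p$, $1\le p<\infty$, for which Slater points cannot exist. One may therefore suspect that the stable problems are stable only because there is nothing to optimize. This leads to our question: *for which cones does there exist an essential problem with more than one feasible point?*

We answer it when the decision set has dimension at least two and the index set is infinite (uncountable, if the dimension is infinite). For $K$-convex constraints the suspicion is correct whenever $\operatorname{int}K=\emptyset$. For the class of [10] it is correct only when $K$ is a proper subspace, that is, for pure equality constraints. If $K$ is not a subspace, every closed convex set lying deep enough inside the decision set is the feasible set of *all* consistent systems in some open ball.

Section 2 fixes the setting and corrects a point in [10]. Section 3 proves the rigidity theorem for naturally quasiconvex mappings. Section 4 contains the results on feasible sets and answers the question.

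## 2 Preliminaries

Let $A$ be a nonempty compact convex subset of a normed space $X$, and let $T$ be a nonempty compact Hausdorff space. Let $Y,Z$ be Banach spaces with closed convex cones $C\subset Y$ and $K\subset Z$, where $C\ne Y$ and $\operatorname{int}C\neq\emptyset$. We write $z\le_K z'$ if $z'-z\in K$. The dual cone of $K$ is $K^*$, and the closed unit ball of $Z$ is $B_Z$. The problem under study is
$$\text{(SIVP)}\qquad \operatorname{Min}_C f(x)\quad\text{s.t.}\quad g(x,t)\le_K b(t)\ \ (t\in T),\quad x\in A.$$

**Definition 2.1.** A mapping $h$ from a convex set into $Z$ is

(i) *$K$-lower semicontinuous* if, for every $x_0$ and $\varepsilon>0$, we have $h(x)\in h(x_0)+\varepsilon B_Z+K$ for all $x$ near $x_0$;

(ii) *$K$-convex* if $h(sx+(1-s)x')\le_K sh(x)+(1-s)h(x')$ for all $x,x'$ and $s\in[0,1]$;

(iii) *naturally quasi $K$-convex* if $h(x'')\in[h(x),h(x')]-K$ whenever $x''\in[x,x']$.

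The set in (iii) is closed and convex. Separation therefore gives the known fact that (iii) holds if and only if $\lambda\circ h$ is quasiconvex for every $\lambda\in K^*$. Also, (i) implies that each such $\lambda\circ h$ is lower semicontinuous.

For $\sigma=(g,b)$ put
$$h_t=g(\cdot,t)-b(t),\qquad [h\le0]=\{x\in A:h(x)\in-K\},\qquad F(\sigma)=\bigcap_{t\in T}[h_t\le0].$$
Following [10], let $\Theta$ consist of the pairs $\sigma$ such that $g$ is bounded, $b$ is continuous, each $g(\cdot,t)$ satisfies (i) and (iii), and $F(\sigma)\ne\emptyset$. Its metric is $\sup\|g-g'\|+\sup\|b-b'\|$.

Let $M$ consist of the pairs $\pi=(f,\sigma)$ with $\sigma\in\Theta$ and $f:A\to Y$ bounded, where $f$ and $-f$ are $C$-lower semicontinuous. Its metric has the additional term $\sup\|f-f'\|$. Let $\Theta_c\subset\Theta$ and $M_c\subset M$ be the closed subspaces in which every $g(\cdot,t)$ is $K$-convex. These four spaces are complete by [10, Lemma 4.1]. (In step (ii) of that proof, one passes to a subsequence along which the coefficients converge.)

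The weakly efficient solution set is
$$\Gamma(\pi)=\{x\in F(\sigma): f(y)-f(x)\notin-\operatorname{int}C\ \text{ for all } y\in F(\sigma)\}.$$
It is nonempty, since it contains the minimizers of $\lambda\circ f$ on $F(\sigma)$ for $\lambda\in C^*\setminus\{0\}$.

**Definition 2.2.** A problem $\pi$ is *essential* in $M$ (in $M_c$) if the restriction of $\Gamma$ to $M$ (to $M_c$) is lower semicontinuous at $\pi$.

**Lemma 2.3.** *$F$ is upper semicontinuous with compact values.*

*Proof.* Let $\sigma_n\to\sigma$, $x_n\in F(\sigma_n)$ and $x_n\to x$. For $t\in T$ and $\lambda\in K^*$ we have $\lambda h_t(x)\le\liminf\lambda h_t(x_n)\le0$. Thus $F$ has a closed graph, and $A$ is compact. □

**Example 2.4.** Take $A=[0,1]$, $C=K=\mathbb R_+$, $f(x)=-x$, $b=0$, $g=0$ and $g_n(x,t)=x/n$. Then $F(\sigma)=[0,1]$ and $\Gamma(\pi)=\{1\}$, whereas $F(\sigma_n)=\Gamma(\pi_n)=\{0\}$. Hence Lemma 3.4 and Theorems 4.2 and 4.13 of [10] do not hold as stated.

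We do not use those statements. The generic conclusion [10, Theorem 4.8] is correct, and we give an independent proof.

**Proposition 2.5.** *The essential problems are residual in $M$, and likewise in $M_c$.*

*Proof.* By Lemma 2.3 and Fort's theorem [7], the set $R$ of problems $(f,\sigma)$ with $F$ continuous at $\sigma$ is residual. For $U$ in a countable base of $A$, put $O_U=\{\pi:\Gamma(\pi)\cap U\neq\emptyset\}$. Fix $e\in\operatorname{int}C$, and let $\phi(y)=\min\{s:se-y\in C\}$ be the Gerstewitz functional.

Let $\pi\in R\cap O_U$, $x\in\Gamma(\pi)\cap U$ and $f'=f+\varepsilon\|\cdot-x\|e$. The continuous function $\phi(f'(\cdot)-f(x))$ has $x$ as its unique minimizer on $F(\sigma)$. Hence, for $(f'',\sigma'')$ near $(f',\sigma)$, the minimizers of $\phi(f''(\cdot)-f(x))$ on $F(\sigma'')$ lie in $U$. These minimizers are weakly efficient, so $(f',\sigma)\in\operatorname{int}O_U$.

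Since $\varepsilon>0$ is arbitrary, each nonessential $\pi\in R$ lies on the boundary of one of the open sets $\operatorname{int}O_U$. These boundaries are nowhere dense. □

We also need the nonsymmetric form of Dvoretzky's theorem and a standard property of generating cones.

**Lemma 2.6** ([9])**.** *Every convex body of sufficiently large finite dimension has a two-dimensional affine section $S$ with $c+E\subset S\subset c+1.1E$, for some point $c$ and some ellipse $E$ centered at $0$.*

**Lemma 2.7** (see [1])**.** *If $K-K=Z$, then $B_Z\subset c(K\cap B_Z)-c(K\cap B_Z)$ for some $c>0$.*

## 3 Rigidity of Naturally Quasiconvex Mappings

In this section we construct a mapping with a plateau that no small perturbation can remove. Let $u_1=(1,0),u_2,u_3$ be unit vectors in $\mathbb R^2$ with sum zero, and write $\mathbf 1=(1,\dots,1)$.

**Definition 3.1.** A *tripod* for $K$ consists of points $p_1,p_2,p_3\in K$, a mapping $N=(\nu_1,\dots,\nu_n):Z\to\mathbb R^n$ with all $\nu_\alpha\in K^*$, and vectors $\theta^{ij}\in[0,1]^n$, $i\neq j$, such that
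$$\theta^{ij}+\theta^{ji}=\mathbf 1,\qquad \theta^{ij}\cdot Nz_i<0 .$$
Here $m=p_1+p_2+p_3$ and $z_i=m-2p_i$.

Note that $m\pm z_i\in K$, and $z_i+z_j\in K$ for $i\ne j$. Moreover $z_1\notin-K$, because $\theta^{21}\cdot Nz_1\ge-\theta^{21}\cdot Nz_2>0$.

**Lemma 3.2.** *A tripod exists if $K=\mathbb R^l_+$ with $l\ge3$, or if $(K-K)/(K\cap-K)$ is infinite-dimensional.*

*Proof.* For $\mathbb R^l_+$, take $p_i=e_i$, let $N$ select the first three coordinates, and put $\theta^{ij}=e_i+e_k/2$, where $\{i,j,k\}=\{1,2,3\}$.

In the second case, $K$ contains arbitrarily many vectors that are independent modulo $K\cap-K$. The intersection of $K$ with their span is closed, pointed and solid in that span, so it has a compact convex base. Apply Lemma 2.6 to this base. We obtain a three-dimensional subspace $V$, with coordinates $(r,w)\in\mathbb R\times\mathbb R^2$, such that
$$\{|w|\le r\}\subset K\cap V\subset\{|w|\le1.1r\}.$$
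Put $p_i=(1,u_i)$, so that $z_i=(1,-2u_i)$. Let $w_1,\dots,w_6$ be the unit vectors with arguments $30^\circ,90^\circ,\dots,330^\circ$. The functionals $\bar\nu_\alpha(r,w)=r+\langle w_\alpha,w\rangle/1.1$ are nonnegative on $K\cap V$.

The line bisecting $u_i$ and $u_j$ divides the $w_\alpha$ into two triples. Let $\theta^{ij}$ be the indicator vector of the triple on the side of $u_i$. Its members make angles $30^\circ,30^\circ,90^\circ$ with $u_i$. Hence
$$\sum_\alpha\theta^{ij}_\alpha\bar\nu_\alpha(z_i)=3-\frac{2\sqrt3}{1.1}<0 .$$
By the bipolar theorem, restrictions of members of $K^*$ are dense in the dual cone of $K\cap V$. We may thus replace each $\bar\nu_\alpha$ by some $\nu_\alpha\in K^*$ and keep these strict inequalities. □

Fix a tripod. Let
$$B=\{x\in\mathbb R^2:|x|\le2\},\qquad \Delta=\{x\in\mathbb R^2:\langle u_i,x\rangle\le1,\ i=1,2,3\}.$$
The triangle $\Delta$ is inscribed in $B$ and has vertices $v_k=-2u_k$. For small $\delta>0$ define the open caps
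$$D_i=\{x:\langle u_i,x\rangle>1+\delta,\ |x|^2<4-\delta\}.$$

**Lemma 3.3.** *There are continuous naturally quasi $K$-convex mappings $H_\delta:\mathbb R^2\to Z$, bounded uniformly in $\delta$, such that*

(i) *$H_\delta=0$ on $\Delta\cap\{|x|^2\le4-\delta\}$;*

(ii) *$H_\delta=z_i$ on $D_i$;*

(iii) *$H_\delta(x)\in z_1+K$ whenever $\langle u_1,x\rangle\ge1+\delta$.*

*Proof.* Let $\varphi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[1+\delta,\infty)$. For $0<\kappa\le\delta$ put
$$H^0(x)=\sum_i\varphi(\langle u_i,x\rangle)z_i,\qquad \chi(x)=\min\{1,(4-|x|^2)_+/\kappa\},$$
$$H_\delta=\chi H^0+2(1-\chi)m .$$
At each point of $B$ at most one term of $H^0$ is nonzero, since $\langle u_i+u_j,x\rangle\le2$ there. Continuity, the uniform bound and (i)–(iii) follow.

Let $\lambda\in K^*$ and $c_i=\lambda z_i$. Then $|c_i|\le\lambda m$, and at most one $c_i$ is negative. If $\lambda m=0$, then $\lambda H_\delta=0$. So assume $\lambda m=1$.

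The function $\lambda H^0$ is quasiconvex on $B$. Indeed, its sublevel set at a level $c\ge0$ is the intersection of the three convex sets $\{x\in B:c_i\varphi(\langle u_i,x\rangle)\le c\}$. At a level $c<0$ it is empty or is the one such set with $c_i<0$.

Put $\psi=2-\lambda H^0$. On $B$ we have $1\le\psi\le3$, and the Hessian of $1/\psi$ is bounded independently of $\lambda$. We can therefore fix $\kappa$ so that $|x|^2+\kappa c/\psi(x)$ is convex on $B$ for all such $\lambda$ and all $c\in(0,3]$. For these $c$, the set
$$\{\chi\psi\ge c\}=\{x\in B:\psi(x)\ge c\}\cap\{x\in B:|x|^2+\kappa c/\psi(x)\le4\}$$
is convex. For other $c$ it is empty or the whole plane. Thus $\lambda H_\delta=2-\chi\psi$ is quasiconvex. □

In the next theorem it is crucial that $\varepsilon$ does not depend on $S$ or $\delta$.

**Theorem 3.4.** *Suppose that $K$ has a tripod. There is $\varepsilon>0$ such that the following holds for every compact $S\subset\operatorname{int}\Delta$ and all sufficiently small $\delta$, depending on $S$. If $J$ is an open interval and $h:B\times J\to Z$ is naturally quasi $K$-convex with*
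$$\|h(x,\tau)-H_\delta(x)\|\le\varepsilon\quad\text{on }B\times J,$$
*then $h$ is constant modulo $K\cap-K$ on $S\times J$.*

*Proof.* Moving each $\theta^{ij}$ slightly towards $\frac12\mathbf 1$, we may assume $\theta^{ij}\in(0,1)^n$. Choose $r,\varepsilon>0$ such that the cubes $Q_{ij}=\theta^{ij}+[-r,r]^n$ lie in $\mathbb R^n_+$ and
$$\theta\cdot N(z_i+z)<0\qquad(\theta\in Q_{ij},\ \|z\|\le2\varepsilon).\tag{3.1}$$

Let $\Omega\supset S$ be open and convex with $\overline\Omega\subset\operatorname{int}\Delta$. For $\{i,j,k\}=\{1,2,3\}$ choose points $y^{ij}\in D_i$ that tend to $v_k$ as $\delta\to0$. For small $\delta$ we have $H_\delta=0$ on $\Omega$, and $\overline\Omega$ lies in the interior of the triangle with vertices $y^{12},y^{23},y^{31}$. Put $G=N\circ h$. The proof has four steps.

*Step 1: monotonicity towards the caps.* Let $\xi\in\Omega\times J$, $\eta\in D_i\times J$ and $\xi'\in[\xi,\eta]$. There is $s\in[0,1]$ with
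$$h(\xi')\le_K h(\xi)+s\,(h(\eta)-h(\xi)).\tag{3.2}$$
Since $\|h(\eta)-h(\xi)-z_i\|\le2\varepsilon$, (3.1) gives
$$\theta\cdot G(\xi')\le\theta\cdot G(\xi)\qquad(\theta\in Q_{ij}).\tag{3.3}$$

*Step 2: the linear problem.* We claim that, for small $\delta$ and every $x\in\overline\Omega$, the only linear mapping $L:\mathbb R^2\to\mathbb R^n$ satisfying
$$\theta\cdot L(y^{ij}-x)\le0\qquad(i\ne j,\ \theta\in Q_{ij})\tag{3.4}$$
is $L=0$. Otherwise, normalize $L$ and pass to a limit along a sequence $\delta\to0$. This gives $x\in\operatorname{int}\Delta$ and $L\neq0$ with
$$\theta^{ij}\cdot L(v_k-x)\le-r\|L(v_k-x)\|_1 .$$
Adding the inequalities for $(i,j)$ and $(j,i)$, we get
$$\mathbf 1\cdot L(v_k-x)\le-2r\|L(v_k-x)\|_1\qquad(k=1,2,3).$$
Multiply these by the barycentric coordinates of $x$, which are positive, and add. The left side vanishes. Hence $L(v_k-x)=0$ for all $k$, so $L=0$, a contradiction.

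*Step 3: the functions $\theta^{ij}\cdot G$ are constant.* The components of $G$ are bounded and quasiconvex, hence Lebesgue measurable. Let $\rho>0$ be smaller than the distance from each $y^{ij}$ to the complement of $D_i$. Let $G_\rho$ be the convolution of $G$ with a nonnegative mollifier supported in the ball of radius $\rho$. We consider it at points $\xi=(x,\tau)\in\Omega\times J$ whose distance to the boundary exceeds $\rho$.

Take $\eta=(y^{ij},\tau')$ with $\tau'$ near $\tau$. Inequality (3.3) holds for all simultaneous translates of $\xi,\xi',\eta$ by vectors of length at most $\rho$. Averaging and differentiating give
$$\theta\cdot DG_\rho(\xi)(y^{ij}-x,\ \tau'-\tau)\le0\qquad(\theta\in Q_{ij}).$$
With $\tau'=\tau$, Step 2 yields $D_xG_\rho=0$. Taking $\tau'$ on both sides of $\tau$ then gives $\theta\cdot\partial_\tau G_\rho=0$ for all $\theta\in Q_{ij}$, so $\partial_\tau G_\rho=0$. Letting $\rho\to0$, we see that $G$ equals a constant $c$ almost everywhere on $\Omega\times J$.

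Now fix any $\xi\in\Omega\times J$. Each of the two sets
$$\{\xi\pm s(\eta-\xi):0<s<1,\ \eta\in D_i\times J\}\cap(\Omega\times J)$$
is open and nonempty, so it contains a point where $G=c$. Applying (3.3) on both sides of $\xi$ gives $\theta^{ij}\cdot G(\xi)=\theta^{ij}\cdot c$.

*Step 4: the mapping $h$ is constant modulo $K\cap-K$.* Suppose that $\xi'\in\Omega\times J$ in (3.2), and apply $\theta^{ij}\cdot N$. By Step 3 and (3.1), we must have $s=0$. Therefore $h(\xi')\le_K h(\xi)$.

Fix $\bar\xi=(x,\tau)\in\Omega\times J$ and a small $s_0>0$. The six vectors
$$(y,\tau\pm s_0)-\bar\xi,\qquad y\in\{y^{12},y^{23},y^{31}\},$$
have $0$ in the interior of their convex hull. Since the caps are open, $h$ is $K$-nonincreasing in each of these directions on a neighborhood of $\bar\xi$. Any two points close enough to $\bar\xi$ can be joined, in either order, by a polygonal path in that neighborhood using only these directions. Thus $h$ is locally constant modulo $K\cap-K$. As $\Omega\times J$ is connected, the theorem follows. □

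Taking $h$ independent of $\tau$ gives the following.

**Corollary 3.5.** *Let $l\ge3$. In the uniform metric, the naturally quasi $\mathbb R^l_+$-convex continuous mappings $B\to\mathbb R^l$ contain a nonempty relatively open set whose members are all constant on one fixed disc.*

**Remark 3.6.** In particular, strictly naturally quasiconvex mappings, which are constant on no segment, are not dense in this class. Rigidity of other kinds is known. Natural quasiconvexity forces convexity for certain decomposable mappings [2], and local collineations are projective [11]. Theorem 3.4 requires only uniform closeness to one given mapping.

## 4 Generic Size of the Feasible Set

We first construct systems whose feasible sets do not move.

**Theorem 4.1.** *Suppose that $K$ is not a linear subspace, and let $P\subset A$ be nonempty, closed and convex. Assume one of the following:*

(i) *$K$ has an interior point relative to $\overline{K-K}$;*

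(ii) *$T$ is infinite, and $P\subset x_0+D$ and $x_0+20D\subset A$ for some $x_0$ and some compact convex set $D=-D$ of dimension at least two.*

*Then $F\equiv P$ on an open ball of $\Theta$. If* (ii) *holds and $K$ has a tripod, the center $(g,b)$ can be chosen with every $g(\cdot,t)$ continuous.*

*Proof.* If $(K-K)/(K\cap-K)$ is finite-dimensional, then $K-K$ is closed and (i) holds. By Lemma 3.2, it suffices to consider two cases.

*Case 1:* (i) *holds.* Let $V=\overline{K-K}$, and let $k$ be interior to $K$ in $V$. Since $K\ne V$, we have $k\notin-K$. Choose $\mu\in K^*$ with $\mu k=1$. Choose $\varepsilon>0$ with $\varepsilon\|\mu\|\le1/4$ and $k+(V\cap\varepsilon B_Z)\subset K$.

Fix $p\in P$. Let $q$ equal $-2$ at $p$, $-1$ on $P\setminus\{p\}$ and $1$ on $A\setminus P$. This function is lower semicontinuous and quasiconvex. Hence $g(x,t)=q(x)k$ and $b=0$ define a member of $\Theta$.

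Let $h=h_t$ be a constraint of a system $\sigma\in\Theta$ within distance $\varepsilon$ of it. For $x\ne p$ and $x_s=p+s(x-p)$, $0<s<1$, there is $c_s\in[0,1]$ with
$$h(x_s)-h(p)\le_K c_s(h(x)-h(p)).$$
Applying $\mu$ gives $1/2\le 7c_s/2$, so $c_s\ge1/7$. If $\lambda\in Z^*$ annihilates $V$, then $\pm\lambda\in K^*$. Hence $\lambda h$ is continuous, and
$$\lambda(h(x_s)-h(p))=c_s\lambda(h(x)-h(p)).$$
Letting $s\to0$ shows that $h(x)-h(p)\in V$. Since $\sigma$ is consistent, $h$ takes a value in $-K\subset V$, and so $h(A)\subset V$. The choice of $\varepsilon$ now gives $h\in-K$ on $P$ and $\mu h>0$ off $P$. Thus $F(\sigma)=P$.

*Case 2:* (ii) *holds and $K$ has a tripod.* We may assume $x_0=0$. Take $\varepsilon$ from Theorem 3.4, decreased so that $\varepsilon<\operatorname{dist}(z_1,-K)$.

Let $y\in A\setminus P$. Choose $a\in X^*$ with $\max_Pa<a(y)$. After a small perturbation and a rescaling, we have $\max_Da=1=a(v)$ for some $v\in D$. Since $D\cap\ker a\ne\{0\}$, there are $\beta\in X^*$ and $w\in D\cap\ker a$ with
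$$\beta(v)=0,\qquad\max_{D\cap\ker a}\beta=1=\beta(w).$$
For $x\in D$ we have $x-a(x)v\in2(D\cap\ker a)$. Consequently
$$|\beta(x)|\le2,\qquad \hat x:=x-a(x)v-\beta(x)w\in4D .$$
Choose $\gamma$ with $\max_Pa<\gamma<\min\{a(y),2\}$, so that $-1<\gamma<2$. Put
$$\Pi(x)=\Big(1+\frac{a(x)-\gamma}3,\ \frac{\beta(x)}2\Big).$$
Then $S=\Pi(P)\subset(0,1)\times[-1,1]\subset\operatorname{int}\Delta$. Take $\delta$ small enough for Theorem 3.4, with $\gamma+3\delta<a(y)$. Define
$$h^y=H_\delta\circ\Pi,\qquad U_y=\{x\in A:a(x)>\gamma+3\delta\}.$$
Then $h^y=0$ on $P$, and $U_y$ is a neighborhood of $y$ in $A$.

Let $h:A\to Z$ be naturally quasi $K$-convex with $\sup\|h-h^y\|\le\varepsilon$. We claim that
$$[h\le0]\cap U_y=\emptyset,\qquad h\text{ is constant modulo }K\cap-K\text{ on }P.\tag{4.1}$$
The first assertion follows from Lemma 3.3(iii) and the choice of $\varepsilon$. For the second, let $x,x'\in P$ and $J=(-1/4,5/4)$. Define an affine mapping on $B\times J$ by
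$$E(s,\tau)=(\gamma+3s_1-3)v+2s_2w+(1-\tau)\hat x+\tau\hat x'.$$
Its values lie in $10D+4D+6D\subset A$, and $\Pi(E(s,\tau))=s$. Hence Theorem 3.4 applies to $h\circ E$. Since $x=E(\Pi(x),0)$ and $x'=E(\Pi(x'),1)$, this proves (4.1).

Countably many sets $U_{y_n}$ cover $A\setminus P$. Choose a surjection $t\mapsto n(t)$ of $T$ onto $\mathbb N$, and put $g(\cdot,t)=h^{y_{n(t)}}$ and $b=0$. By Lemma 3.3, $(g,b)\in\Theta$.

Let $\sigma\in\Theta$ be within distance $\varepsilon$ of $(g,b)$. The first part of (4.1) gives $F(\sigma)\subset P$. Since $F(\sigma)\ne\emptyset$, some point of $P$ is feasible. By the second part of (4.1), every point of $P$ is feasible. □

**Remark 4.2.** As in [4, 10], stability here is relative to the consistent systems. If $\operatorname{int}K=\emptyset$, arbitrarily small perturbations can make these systems inconsistent. Theorem 4.1 says that a small perturbation within the class either keeps the feasible set exactly or empties it.

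We turn to the opposite behavior, which occurs in two situations:

- **(a)** the constraints are $K$-convex and $\operatorname{int}K=\emptyset$;
- **(b)** the constraints are naturally quasi $K$-convex and $K\ne Z$ is a linear subspace.

**Lemma 4.3.** *Let $h:A\to Z$ be a bounded $K$-lower semicontinuous constraint of type* (a) *or* (b). *Let $x_0\in[h\le0]$, $y\in A\setminus\{x_0\}$ and $\varepsilon>0$. Then there is a constraint $h'$ of the same kind with $\sup\|h'-h\|\le\varepsilon$, $x_0\in[h'\le0]$ and $y\notin[h'\le0]$. If $K-K\ne Z$, we can also arrange that $y\notin\operatorname{aff}[h'\le0]$.*

*Proof.* Fix a continuous affine function $\ell$ with $\ell(x_0)=0\ne\ell(y)$ and $|\ell|\le1/2$ on $A$.

(a) Let $W=K-K$ if this subspace is proper, and let $W=-K$ otherwise. As $W$ has empty interior, there is $z\in\varepsilon B_Z$ with $h(y)+\ell(y)z\notin W$. Put $h'=h+\ell z$. If $W=K-K$, then $h'$ is affine modulo $W$. It therefore maps $A\cap\operatorname{aff}[h'\le0]$ into $W$, and this set omits $y$.

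(b) The conditions on $h$ say exactly that the induced mapping $\bar h:A\to Z/K$ is continuous and satisfies $\bar h([x,x'])\subset[\bar h(x),\bar h(x')]$. It suffices to perturb $\bar h$ by less than $\varepsilon$, because the perturbation can be lifted point by point.

*Case 1: $\bar h(A)$ lies in a line.* Write $\bar h=uw$, where $\|w\|=1$ and both $u$ and $-u$ are continuous and quasiconvex. Let $\eta=\varepsilon/3$ and $A_\pm=\{\pm u\ge\eta\}$.

Strictly separate $A_-$ from $\{u\ge0\}$, and $\{u\le0\}$ from $A_+$, using constant functions if $A_-$ or $A_+$ is empty. A convex combination of the two separating affine functions vanishes at $x_0$, is negative on $A_-$ and is positive on $A_+$. Adding a small multiple of $\ell$ and rescaling, we get a continuous affine function $a$ with
$$a(x_0)=0\neq a(y),\qquad \pm a\ge\eta\ \text{ on }A_\pm .$$
Let $u'=u$ on $A_-\cup A_+$, and let $u'=\max\{-\eta,\min\{a,\eta\}\}$ elsewhere. Then $u'$ is continuous and $|u'-u|\le2\eta$. Each sublevel or superlevel set of $u'$ is one of $u$ or of $a$, and hence is convex. The zero set of $u'$ is $A\cap\{a=0\}$. Take $\bar h'=u'w$.

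*Case 2: $\bar h(A)$ lies in no line.* We claim that $\bar h$ is constant or injective on each segment. Otherwise, after subtracting a constant, there are distinct points $x_1,x_2,x_3$ with $x_2\in(x_1,x_3)$ and $\bar h(x_1)=\bar h(x_2)=0\ne\bar h(x_3)$.

Choose $x_4$ with $\bar h(x_4)\notin\mathbb R\bar h(x_3)$. Moving $x_4$ towards $x_3$, we may assume that its value is not taken on $[x_3,x_4)$. Collinear points have collinear images, so $x_1,x_3,x_4$ form a triangle. For $p\in(x_2,x_4)$, the ray from $x_1$ through $p$ meets $(x_3,x_4)$ at a point $p'$. Then
$$\bar h(p)\in[0,\bar h(p')]\cap[0,\bar h(x_4)]=\{0\}.$$
Letting $p\to x_4$ gives a contradiction, which proves the claim.

Now choose $q\in A$ with $\bar h(q)\neq\bar h(y)$. For small $s>0$ define affine mappings $R_\pm:A\to A$ by
$$R_\pm x=(1-s)x+s\big(y+(\tfrac12\pm\ell(x))(q-y)\big).$$
They agree at $x_0$, while $R_+y$ and $R_-y$ are distinct points of $[y,q]$. By the claim, one of them, say $R$, satisfies $\bar h(Ry)\ne\bar h(Rx_0)$.

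Put $\bar h'=\bar h\circ R-\bar h(Rx_0)$. By uniform continuity, it is close to $\bar h$ for small $s$. It is also constant or injective on each segment. Hence its convex zero set contains every point of $A$ in its affine hull, and this hull omits $y$. □

We shall use the following assumption. It holds, for instance, when $T$ is a nondegenerate interval.

**(H)** $T$ is infinite, and $T$ is uncountable if $\dim A=\infty$.

**Theorem 4.4.** *Assume* (H). *Let $\Sigma=\Theta_c$ with $\operatorname{int}K=\emptyset$, or let $\Sigma=\Theta$ with $K$ a proper linear subspace. For every $\sigma\in\Sigma$, $x_0\in F(\sigma)$ and $\varepsilon>0$, there is $\sigma'\in\Sigma$ within distance $\varepsilon$ of $\sigma$ such that $F(\sigma')=\{x_0\}$.*

*Proof.* We may assume $A\ne\{x_0\}$. We keep $b$ and change at most countably many $h_t$.

*Case 1: $T$ is uncountable.* For each $y\ne x_0$ and each $t$, Lemma 4.3 gives a perturbation of $h_t$ that keeps $x_0$ feasible and excludes a ball about $y$. Since $T$ is uncountable, one open ball $U_y$ about $y$ can be excluded in this way for infinitely many $t$. Cover $A\setminus\{x_0\}$ by countably many such balls, and exclude them using distinct indices.

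*Case 2: $\dim A<\infty$ and $K-K\ne Z$.* Let $E$ be the intersection of $A$ with the sets $\operatorname{aff}[h_t'\le0]$ for the constraints changed so far. If $E$ contains a point $y\neq x_0$, apply Lemma 4.3 to $y$ at a new index. This lowers $\dim E$, so $E=\{x_0\}$ after at most $\dim A$ steps.

*Case 3: $K-K=Z$.* This occurs only for $\Sigma=\Theta_c$. Take $c$ from Lemma 2.7. No $k_0\in Z$ satisfies
$$K\cap B_Z\subset k_0+\tfrac1{2c}B_Z-K.\tag{4.2}$$
Indeed, (4.2) gives $B_Z\subset ck_0+\frac12B_Z-K$. Iteration and closedness of $K$ then give $B_Z\subset2ck_0-K$, contradicting $\operatorname{int}K=\emptyset$.

Choose distinct indices $t_n$, and put $\varepsilon'=\varepsilon/\operatorname{diam}A$. Fix $n$ and let $s=\varepsilon'/n$. Finite subsets of $Z$ have lower bounds, because $K-K=Z$. Compactness of $A$ and $K$-lower semicontinuity therefore give $k_0$ with
$$h_{t_n}(A)\subset-sk_0+\tfrac s{2c}B_Z+K.$$
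Choose $k_n\in K\cap B_Z$ outside the right side of (4.2). Then $h_{t_n}(x)+s'k_n\notin-K$ for all $x\in A$ and $s'\ge s$. Hence the $K$-convex constraint
$$h'_{t_n}=h_{t_n}+\varepsilon'\|\cdot-x_0\|k_n$$
keeps $x_0$ and excludes every $x$ with $\|x-x_0\|\ge1/n$. Make this change for every $n$. □

We can now answer the question of the introduction.

**Theorem 4.5.** *Let $\dim A\ge2$ and assume* (H). *Let $(\Sigma,\mathcal M)$ be $(\Theta_c,M_c)$ or $(\Theta,M)$. The following are equivalent:*

(i) *$F(\sigma)$ is a singleton for all $\sigma$ in a dense $G_\delta$ subset of $\Sigma$;*

(ii) *a problem is essential in $\mathcal M$ if and only if it has exactly one feasible point;*

(iii) *$\operatorname{int}K=\emptyset$, in the case $\Sigma=\Theta_c$; $K$ is a proper linear subspace, in the case $\Sigma=\Theta$.*

*If these conditions fail, then $F$ is constant, with a value of dimension at least two, on a nonempty open subset of $\Sigma$.*

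*Proof.* Assume (iii). The sets $\{\sigma:\operatorname{diam}F(\sigma)<1/n\}$ are open by Lemma 2.3 and dense by Theorem 4.4. This gives (i).

If $F(\sigma)$ is a singleton, then $(f,\sigma)$ is essential, by Lemma 2.3 and because $\Gamma$ has nonempty values. Conversely, let $\pi=(f,\sigma)$ be essential and let $x_0\in F(\sigma)$. By Theorem 4.4, $\pi$ is a limit of problems whose solution set is $\{x_0\}$. Lower semicontinuity gives $\Gamma(\pi)=\{x_0\}$. Since $x_0\in F(\sigma)$ was arbitrary, $F(\sigma)$ is a singleton. This proves (ii).

Now suppose that (iii) fails. If there is $k\in\operatorname{int}K$, then $F\equiv A$ near the system $g=-k$, $b=0$. Otherwise $\Sigma=\Theta$ and $K$ is not a subspace. In that case apply Theorem 4.1(ii) with $P$ a small parallelogram about the centroid of a triangle in $A$. In both cases we obtain the stated open set. Hence (i) fails, and by Proposition 2.5 so does (ii). □

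**Example 4.6.** Let $A=[0,1]^2$, $T=[0,1]$ and $K=L^p_+[0,1]$, $1\le p<\infty$. Every problem that is essential in $M_c$ has one feasible point. In $M$, however, there is a nonempty open set of problems that all have the same square as their feasible set, and most of them are essential.

The next example shows that uncountability cannot be dropped from (H).

**Example 4.7.** Let $A=\{x\in\ell^2:|x(n)|\le2^{-n},\ n\ge0\}$, $Z=\mathbb R$ and $K=\{0\}$. Let $T=\{t_1,t_2,\dots\}$ be a countably infinite compact space, and put $g(x,t_n)=2^nx(n)$ and $b=0$. In every system at distance less than $1$, the function $h_{t_n}$ is continuous and has opposite signs on the faces $x(n)=\pm2^{-n}$. The Poincaré–Miranda theorem and compactness give a feasible point with any prescribed $x(0)\in[-1,1]$. Thus (iii) holds and (i) fails, both in $\Theta_c$ and in $\Theta$.

**Remark 4.8.** Under the assumptions of Theorem 4.5, our results add to [4, 6, 10] in three ways.

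(1) They determine exactly when generic stability is due to one-point feasible sets. The convex half is a cone-valued counterpart of the phenomenon studied for linear systems in [4].

(2) They show that passing from convexity to natural quasiconvexity changes the answer for every cone with empty interior that is not a subspace.

(3) For those cones, they give locally constant feasible sets of prescribed shape, although no system has a Slater point.

We do not claim a classification for finite $T$ or for $\dim A=1$. The construction in Case 2 of Theorem 4.1 also uses the fact that, as in [10], $g$ need not be continuous in $t$.
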